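\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\textsc{Projections onto systems of bilinear constraints in Hilbert spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Prescribing the inner products between $m$ vectors and $n$ further vectors of a Hilbert space gives a matrix product constraint. We describe the projection onto this set, for every right-hand side, when the dimension is at least $m+n-1$. This bound is exact: in smaller dimensions the formula fails for every nonzero right-hand side, and the distance to the set of biorthogonal systems is NP-hard to compute.
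\end{abstract}

\section{Introduction}
In all that follows,
\[
\boxed{\text{$H$ is a real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$.}}
\]
We identify a tuple in $H^k$ with the linear map $\RR^k\to H$ that has these vectors as columns. Fix $m,n\ge1$ and $\Gamma\in\RR^{m\times n}$ with $\rank\Gamma\le d$, and put $N:=m+n$. We study the \emph{matrix product constraint} set
\[
\boxed{C_\Gamma:=\big\{[X,Y]\in H^m\times H^n \;\big|\; X^*Y=\Gamma\big\},}
\]
which is cut out by the $mn$ bilinear equations $\scal{x_i}{y_j}=\Gamma_{ij}$.

For $m=n=1$, Bauschke, Krishan Lal and Wang found the projection $P_{C_\Gamma}$ in every Hilbert space; see \cite[Theorems~4.1 and~5.2]{BLW} for $\Gamma\ne0$ and \cite{cross} for $\Gamma=0$. The later papers \cite{parab,quadric} also treat a single equation. Elser \cite{Elser} uses the matrix version for structured factorization. He gives a formula when $\Gamma=0$, and an iterative approximation when $\Gamma$ is invertible.

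Two general results bear on the problem in finite dimensions. Beck's duality theorem for quadratic matrix programs \cite{Beck} requires $d\ge mn$ here; see \cite{BDT} for a refinement. When $d\ge m+n$, the Procrustes description of the Bures distance \cite{BJL} turns the problem into a convex one for Gram matrices. Bures projections onto other sets are computed in \cite{AT}.

\emph{Our aim is to extend the formula of \cite{BLW} to all $m$, $n$ and $\Gamma$, and to find exactly the dimensions in which it holds.} For every $\Gamma\neq0$ we prove the following.
\begin{enumerate}
\item The formula holds at all points if and only if $d\ge m+n-1$ (Theorems~\ref{t:main} and~\ref{t:sharp}). For $m=n=1$ this is no restriction, and we recover \cite{BLW}.
\item Every locally nearest point is a nearest point, whatever point is projected, if and only if $d\ge m+n$ (Theorems~\ref{t:local} and~\ref{t:sharp}).
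\end{enumerate}
The first threshold is also computational. The distance to $C_\Gamma$ can be approximated in polynomial time when $d\ge m+n-1$. For the rectangular identity matrices $\Gamma$, this is strongly NP-hard throughout the range $n\le d\le m+n-2$ (Theorem~\ref{t:hard}).

Section~\ref{s:general} collects basic facts about $C_\Gamma$, and Section~\ref{s:exist} proves the existence of projections and multipliers. Sections~\ref{s:large} and~\ref{s:small} treat the two sides of the threshold. On tuples and matrices, $\scal\cdot\cdot$ and $\|\cdot\|$ are the Hilbert--Schmidt inner product and norm. The operator norm is $\|\cdot\|_\op$, and $M^\dagger$ is the Moore--Penrose inverse of $M$.

\section{General properties of $C_\Gamma$}\label{s:general}
For orthogonal matrices $U,V$, the isometry $[X,Y]\mapsto[XU,YV]$ maps $C_\Gamma$ onto $C_{U^T\Gamma V}$. We may therefore take $\Gamma$ diagonal when convenient. The first proposition shows in particular that $C_\Gamma\ne\varnothing$. It also holds for $m=0$ or $n=0$.

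\begin{proposition}\label{p:span}
If $\rank\Gamma\le\ell\le m+n$, then every $\ell$-dimensional subspace of $H$ is spanned by the columns of some element of $C_\Gamma$.
\end{proposition}
\begin{proof}
Let $\Gamma$ be diagonal with nonzero entries $\sigma_1,\dots,\sigma_r>0$, and let $h_1,\dots,h_\ell$ be an orthonormal basis of the subspace. Put $x_i=y_i=\sqrt{\sigma_i}\,h_i$ for $i\le r$, and let the other columns be zero. Now add $h_{r+1},\dots,h_\ell$ to distinct columns other than $x_1,\dots,x_r$. This does not change $X^*Y$.
\end{proof}

\begin{proposition}\label{p:repair}
If $X^*Y=I+R$ with $\|R\|\le\frac12$, then $\dist([X,Y],C_I)\le2\|Y\|\|R\|$.
\end{proposition}
\begin{proof}
We have $[X,Y(I+R)^{-1}]\in C_I$ and $Y-Y(I+R)^{-1}=YR(I+R)^{-1}$.
\end{proof}

Given $Z_0=[X_0,Y_0]\in H^N$, the projection $P_{C_\Gamma}(Z_0)$ is the solution set of
\begin{equation}\tag{P}
\text{minimize}\quad f(Z):=\|Z-Z_0\|^2\quad\text{subject to}\quad Z=[X,Y]\in C_\Gamma .
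\end{equation}
For $\Lambda\in\RR^{m\times n}$ put $M_\Lambda:=\begin{bmatrix}I&\Lambda\\ \Lambda^T&I\end{bmatrix}$. The Lagrangian of (P) is
\[
\mathcal L_\Lambda(Z):=f(Z)+2\scal{\Lambda}{X^*Y-\Gamma}
=\scal{Z}{ZM_\Lambda}-2\scal{Z}{Z_0}+\|Z_0\|^2-2\scal\Lambda\Gamma .
\]
Since $M_\Lambda\succeq0$ exactly when $\|\Lambda\|_\op\le1$, we have $\inf\mathcal L_\Lambda=\|Z_0\|^2-\Phi(\Lambda)$, where
\begin{equation}\label{e:Phi}
\Phi(\Lambda):=\begin{cases}
\tr(Z_0^*Z_0M_\Lambda^\dagger)+2\scal\Lambda\Gamma,&\text{if $\|\Lambda\|_\op\le1$ and $\ker M_\Lambda\subseteq\ker Z_0$;}\\
+\infty,&\text{otherwise.}
\end{cases}
\end{equation}
When $\Phi(\Lambda)$ is finite, the minimizers of $\mathcal L_\Lambda$ are the solutions of $ZM_\Lambda=Z_0$. The function $\Phi$ is a supremum of affine functions, hence convex. It depends on $Z_0$ only through $Z_0^*Z_0$, so it does not depend on the ambient space.

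\begin{definition}
A \emph{certificate} for $Z_0$ is a pair $(Z,\Lambda)$ with $Z\in C_\Gamma$, $\|\Lambda\|_\op\le1$ and $ZM_\Lambda=Z_0$.
\end{definition}

The usual Lagrangian sufficiency argument takes the following form.

\begin{proposition}\label{p:cert}
Let $(Z',\Lambda')$ be a certificate for $Z_0$. Then $Z'\in P_{C_\Gamma}(Z_0)$, the matrix $\Lambda'$ minimizes $\Phi$, and
\begin{equation}\label{e:dist}
\dist^2(Z_0,C_\Gamma)=\|Z_0\|^2-\min\Phi .
\end{equation}
Moreover, $P_{C_\Gamma}(Z_0)=\{Z\in C_\Gamma\mid ZM_\Lambda=Z_0\}$ for every minimizer $\Lambda$ of $\Phi$.
\end{proposition}
\begin{proof}
For $Z\in C_\Gamma$ and $\Phi(\Lambda)<\infty$ we have $f(Z)=\mathcal L_\Lambda(Z)\ge\|Z_0\|^2-\Phi(\Lambda)$, with equality exactly when $ZM_\Lambda=Z_0$. Equality holds at $(Z',\Lambda')$. Hence it holds at $(Z,\Lambda)$ exactly when $Z$ solves (P) and $\Lambda$ minimizes $\Phi$.
\end{proof}

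\section{An auxiliary problem and existence of projections}\label{s:exist}
In infinite dimensions $C_\Gamma$ need not be weakly closed \cite[Proposition~2.1]{BLW}, so existence needs a proof. Let $H_0\subseteq H$ be a finite-dimensional subspace containing $\ran Z_0$, and put $\widehat H:=H_0\oplus\RR^N$. We use the standard matrix lifting (compare \cite{Beck}):
\begin{equation}\tag{$\widetilde{\mathrm P}$}
\text{minimize}\quad\tr G-2\scal W{Z_0}+\|Z_0\|^2
\quad\text{subject to}\quad G\succeq W^*W,\quad G_{12}=\Gamma .
\end{equation}
Here $W\in H_0^N$, and $G$ is a symmetric $N\times N$ matrix with upper right $m\times n$ block $G_{12}$.

\begin{lemma}\label{l:lift}
In the space $\widehat H$, the point $Z_0$ has a certificate. The optimal value of $(\widetilde{\mathrm P})$ is $\|Z_0\|^2-\min\Phi$.
\end{lemma}
\begin{proof}
Split $Z\in\widehat H^N$ into $W\in H_0^N$ and $F\in\RR^{N\times N}$. As $F$ varies, $G=Z^*Z=W^*W+F^TF$ runs through all $G\succeq W^*W$, and the objective of $(\widetilde{\mathrm P})$ equals $f(Z)$. Thus the optimal value $\nu(\Gamma)$ of $(\widetilde{\mathrm P})$ is that of (P) posed in $\widehat H$. Because $N\le\dim\widehat H<\infty$, this value is finite and attained for every right-hand side in $\RR^{m\times n}$.

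The constraints of $(\widetilde{\mathrm P})$ are jointly convex in $(W,G,\Gamma)$. So $\nu$ is a finite convex function and has a subgradient $-2\Lambda$ at $\Gamma$. For every $Z=[X,Y]\in\widehat H^N$,
\[
f(Z)\ge\nu(X^*Y)\ge\nu(\Gamma)-2\scal\Lambda{X^*Y-\Gamma}.
\]
Hence $\mathcal L_\Lambda\ge\nu(\Gamma)$, with equality at a nearest point $\widehat Z$. It follows that $\|\Lambda\|_\op\le1$ and $\widehat ZM_\Lambda=Z_0$. Now apply \eqref{e:dist} in $\widehat H$.
\end{proof}

It remains to bring the certificate back into $H$. Call $Z_0$ \emph{nondegenerate} if
\[
X_0u\ne Y_0v\quad\text{for all unit vectors $u\in\RR^m$ and $v\in\RR^n$.}
\]
This holds when the columns of $Z_0$ are linearly independent. For $m=n=1$ it reads $x_0\ne\pm y_0$.

\begin{proposition}\label{p:exist}
If $Z_0$ is nondegenerate, or $d\ge N-1$, or $\Gamma=0$, then $Z_0$ has a certificate in $H$. Without any of these assumptions, $P_{C_\Gamma}(Z_0)\ne\varnothing$.
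\end{proposition}
\begin{proof}
Take a certificate $(\widehat Z,\Lambda)$ in $\widehat H$, and write $M=M_\Lambda$. If $\|\Lambda\|_\op<1$, then $\widehat Z=Z_0M^{-1}\in H_0^N$ and we are done. Otherwise there are unit vectors $u,v$ with $\Lambda v=u$ and $\Lambda^Tu=v$. Then $\xi:=(u,-v)\in\ker M\subseteq\ker Z_0$, so $Z_0$ is degenerate. Two cases remain.

\textbf{Case 1:} $d\ge N-1$. With $\zeta:=(u,v)$, put
\[
G_t:=\widehat Z^*\widehat Z+t(\xi\zeta^T+\zeta\xi^T)
=\widehat Z^*\widehat Z+2t\begin{bmatrix}uu^T&0\\0&-vv^T\end{bmatrix}.
\]
For every $t$ we have $(G_t)_{12}=\Gamma$ and $MG_tM=Z_0^*Z_0$. The matrix $G_t$ is positive semidefinite at $t=0$ but not for large $t$. So for some $t\ge0$ it is positive semidefinite and singular. Its rank is then at most $d$, and $G_t=Z^*Z$ for some $Z\in H^N$. The finite tuples $ZM$ and $Z_0$ have the same Gram matrix, so $QZM=Z_0$ for an orthogonal operator $Q$ on $H$. Thus $(QZ,\Lambda)$ is a certificate.

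\textbf{Case 2:} $\Gamma=0$. We use Elser's argument \cite[Section~2.2]{Elser}. Let $K:=X_0X_0^*-Y_0Y_0^*$ on $\widehat H$, and let $\Pi_+$ be its spectral projector for the positive eigenvalues. Suppose that $X^*Y=0$ in $\widehat H$, and let $\Pi$ be the projector onto $\ran X$. Then
\[
f([X,Y])\ge\|(I-\Pi)X_0\|^2+\|\Pi Y_0\|^2=\|X_0\|^2-\tr(\Pi K)\ge\|X_0\|^2-\tr(\Pi_+K).
\]
The feasible point $Z=[\Pi_+X_0,(I-\Pi_+)Y_0]$ attains this bound and lies in $H_0^N$. Proposition~\ref{p:cert}, applied in $\widehat H$, gives $ZM=Z_0$.

Finally, a nearest point exists by compactness if $d<\infty$, and by the certificate just found if $d=\infty$.
\end{proof}

\section{Projections onto $C_\Gamma$ when $d\ge m+n-1$}\label{s:large}
\subsection{Finding the projection $P_{C_\Gamma}$}
We can now state the main result.

\begin{theorem}\label{t:main}
Let $Z_0=[X_0,Y_0]\in H^N$, and let $\Phi$ be the convex function \eqref{e:Phi}.
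\begin{enumerate}
\item When $Z_0$ is nondegenerate (and $d$ is arbitrary), the projection is the singleton $P_{C_\Gamma}(Z_0)=\{[X_\Lambda,Y_\Lambda]\}$, where
\[
X_\Lambda:=(X_0-Y_0\Lambda^T)(I-\Lambda\Lambda^T)^{-1},\qquad
Y_\Lambda:=(Y_0-X_0\Lambda)(I-\Lambda^T\Lambda)^{-1},
\]
and $\Lambda$ is the unique solution of
\begin{equation}\label{e:secular}
X_\Lambda^*Y_\Lambda=\Gamma,\qquad\|\Lambda\|_\op<1 .
\end{equation}
This $\Lambda$ is also the unique minimizer of $\Phi$.
\item When $d\ge m+n-1$ or $\Gamma=0$ (and $Z_0$ is arbitrary), $\Phi$ has a minimizer and \eqref{e:dist} holds. Let $\Lambda$ be any minimizer, and let $k\ge0$ be the multiplicity of $1$ as a singular value of $\Lambda$. Choose $U\in\RR^{m\times k}$ and $V\in\RR^{n\times k}$ with orthonormal columns such that $\Lambda V=U$ and $\Lambda^TU=V$. Put
\[
[\bar X,\bar Y]:=Z_0M_\Lambda^\dagger,\qquad R:=\bar X^*\bar Y-\Gamma,\qquad S:=\tfrac12(U^TRV+V^TR^TU).
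\]
Then the projection is the nonempty set
\[
P_{C_\Gamma}(Z_0)=\left\{[\bar X+EU^T,\ \bar Y-EV^T]\;\middle|\;
\begin{array}{l}E\in H^k,\quad E^*E=S,\\ \bar X^*EV^T-UE^*\bar Y=R-USV^T\end{array}\right\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts Proposition~\ref{p:exist} provides a certificate, so Proposition~\ref{p:cert} applies.

(i): Let $\Lambda$ minimize $\Phi$. Since $\ker M_\Lambda\subseteq\ker Z_0$ and $Z_0$ is nondegenerate, $\|\Lambda\|_\op<1$. Hence the only nearest point is $Z=Z_0M_\Lambda^{-1}=[X_\Lambda,Y_\Lambda]$, and \eqref{e:secular} holds. Conversely, a solution $\Lambda'$ of \eqref{e:secular} yields a certificate. So it minimizes $\Phi$, and $ZM_{\Lambda'}=Z_0=ZM_\Lambda$.

Suppose that $L:=\Lambda'-\Lambda\ne0$. From $X_\Lambda L=0$ and $Y_\Lambda L^T=0$ we get nonzero vectors $a\in\ker X_\Lambda$ and $b\in\ker Y_\Lambda$. For $t\in[0,1]$, the vector
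\[
(u_t,-v_t):=M_\Lambda^{-1}\big((1-t)a,\ tb\big)
\]
is nonzero and lies in $\ker Z_0$. We have $v_0=\Lambda^Tu_0$ and $u_1=\Lambda v_1$, so $\|v_0\|<\|u_0\|$ and $\|u_1\|<\|v_1\|$. Thus $\|u_t\|=\|v_t\|$ for some $t$, which contradicts nondegeneracy.

(ii): We have $\ker M_\Lambda=\{(Uc,-Vc)\mid c\in\RR^k\}$. So the solutions of $ZM_\Lambda=Z_0$ are the points $[\bar X+EU^T,\bar Y-EV^T]$ with $E\in H^k$. Such a point lies in $C_\Gamma$ exactly when
\begin{equation}\label{e:E}
UE^*EV^T+\bar X^*EV^T-UE^*\bar Y=R .
\end{equation}
Since $M_\Lambda^\dagger$ vanishes on $\ker M_\Lambda$, we have $\bar XU=\bar YV=:B$. Multiplying \eqref{e:E} by $U^T$ on the left and by $V$ on the right gives $E^*E+B^*E-E^*B=U^TRV$. The symmetric part of this equation is $E^*E=S$. Therefore \eqref{e:E} is equivalent to the two stated equations.
\end{proof}

\begin{remark}
Let $m=n=1$ and $\Gamma=\gamma>0$. Then \eqref{e:secular} is the scalar equation of \cite[Theorem~4.1]{BLW}. If $y_0=-x_0$, then $\Lambda=-1$ and $S=\gamma+\|x_0\|^2/4$. If $y_0=x_0\ne0$, then $\Lambda=\min\{1,\|x_0\|/\sqrt\gamma-1\}$, and $S=\|x_0\|^2/4-\gamma$ when $\Lambda=1$. This gives the remaining cases of that theorem.
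\end{remark}

\subsection{Computation and local minimizers}
\begin{proposition}\label{p:poly}
Let $H=\RR^d$ with $d\ge m+n-1$, and let $Z_0$ and $\Gamma$ be rational. Then $\dist^2(Z_0,C_\Gamma)$ can be computed to within $\delta$ in time polynomial in the input length and $\log(1/\delta)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:lift} and Theorem~\ref{t:main}, this number is the value of $(\widetilde{\mathrm P})$ with $H_0=H$. By a Schur complement, that problem is a semidefinite program in $(W,G_{11},G_{22})$. Take an integer $\rho\ge\|\Gamma\|+\|Z_0\|+2$ of polynomial length. The feasible set contains the unit ball about $(0,\rho I,\rho I)$.

Because $\|W\|^2\le\tr G$, the objective is at least $\frac12\tr G-\|Z_0\|^2$. So we may add the constraint $\tr G\le2N\rho+4\rho^2$ without losing the ball or any minimizer. We are now minimizing a linear function over a convex body with explicit inner and outer balls and polynomial-time separation. The ellipsoid method does this within the stated time \cite[Chapter~4]{GLS}.
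\end{proof}

For local methods such as Elser's, it matters whether (P) has nonglobal local minimizers. We need the following completion theorem.

\begin{fact}[Parrott \cite{Parrott}]\label{f:parrott}
If the real block matrices $\left[\begin{smallmatrix}\Lambda_{11}\\\Lambda_{21}\end{smallmatrix}\right]$ and $[\Lambda_{11},\Lambda_{12}]$ have operator norm at most $1$, then so does $\left[\begin{smallmatrix}\Lambda_{11}&\Lambda_{12}\\\Lambda_{21}&\Lambda_{22}\end{smallmatrix}\right]$ for some real $\Lambda_{22}$.
\end{fact}

\begin{theorem}\label{t:local}
If $d\ge m+n$, then every local minimizer of (P) is a global minimizer.
\end{theorem}
\begin{proof}
Let $Z=[X,Y]$ be a local minimizer. It suffices to extend it to a certificate.

\textbf{Case 1:} $X$ or $Y$ is injective. Then the derivative $[\dot X,\dot Y]\mapsto\dot X^*Y+X^*\dot Y$ of the constraint is surjective. The first- and second-order necessary conditions give $\Lambda$ with $ZM_\Lambda=Z_0$ and $\scal{\dot Z}{\dot ZM_\Lambda}\ge0$ for all $\dot Z$ in the kernel of this derivative.

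As in the analysis of factorized semidefinite programs \cite{BM}, we test with a direction of rank one. Let $u,v$ be unit vectors with $u^T\Lambda v=\|\Lambda\|_\op$. The condition $Z^*h\in\RR(u,v)$ consists of $N-1$ linear equations, so it has a unit solution $h\in H$. Say $X^*h=cu$ and $Y^*h=cv$. The derivative maps $\dot Z:=[hu^T,-hv^T]$ to $cuv^T-cuv^T=0$. Hence $0\le\scal{\dot Z}{\dot ZM_\Lambda}=2-2\|\Lambda\|_\op$.

\textbf{Case 2:} neither is injective. After orthogonal changes in $\RR^m$ and $\RR^n$, we have $X=[X_1,0]$ and $Y=[Y_1,0]$ with $X_1,Y_1$ injective. Split $X_0=[X_{01},X_{02}]$ and $Y_0=[Y_{01},Y_{02}]$ accordingly. Keeping the second block of $Y$ at zero shows that $[X,Y_1]$ is a local minimizer of the problem with that block deleted. Case~1 gives a contraction $\left[\begin{smallmatrix}\Lambda_{11}\\\Lambda_{21}\end{smallmatrix}\right]$ with
\[
X_{01}=X_1+Y_1\Lambda_{11}^T,\qquad X_{02}=Y_1\Lambda_{21}^T,\qquad Y_{01}=Y_1+X_1\Lambda_{11}.
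\]
(If $Y_1$ has no columns, that problem is unconstrained, and these equations hold with empty matrices.) In the same way, $[X_1,Y]$ yields a contraction $[\Lambda_{11}',\Lambda_{12}]$ with $Y_{01}=Y_1+X_1\Lambda_{11}'$ and $Y_{02}=X_1\Lambda_{12}$. As $X_1$ is injective, $\Lambda'_{11}=\Lambda_{11}$. Complete these blocks to a contraction $\Lambda$ by Fact~\ref{f:parrott}. In $ZM_\Lambda$ the block $\Lambda_{22}$ multiplies only zero columns, so $ZM_\Lambda=Z_0$.
\end{proof}

\section{Projections onto $C_\Gamma$ in smaller dimensions}\label{s:small}
\subsection{Sharpness of the two bounds}
\begin{theorem}\label{t:sharp}
Let $\Gamma\ne0$.
\begin{enumerate}
\item When $d\le m+n-2$, we have $\dist^2(Z_0,C_\Gamma)>\|Z_0\|^2-\min\Phi$ for all $Z_0$ in a nonempty open set. None of these points has a certificate.
\item When $d\le m+n-1$, there is $Z_0$ for which (P) has a nonglobal local minimizer.
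\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\Gamma=\left[\begin{smallmatrix}\sigma&0\\0&\Gamma'\end{smallmatrix}\right]$ with $\sigma>0$. Suppose that $X'^*Y'=\Gamma'$, and let $H'$ be the span of the columns of $X'$ and $Y'$. Put $X_0=[0,X']$, $Y_0=[0,Y']$ and $\Lambda=\left[\begin{smallmatrix}-1&0\\0&0\end{smallmatrix}\right]$. The equation $ZM_\Lambda=Z_0$ says that $x_1=y_1$ and that the other columns agree with those of $Z_0$. Hence, in any Hilbert space containing $H'$,
\begin{equation}\label{e:two}
\{Z\in C_\Gamma\mid ZM_\Lambda=Z_0\}=\big\{[h,X',h,Y']\;\big|\;h\perp H',\ \|h\|^2=\sigma\big\}.
\end{equation}
By Proposition~\ref{p:cert}, this set is the projection whenever it is nonempty.

(i): By Proposition~\ref{p:span} we can arrange that $H'=H$. In $H\oplus\RR^N$ the set \eqref{e:two} is nonempty and misses $H^N$. The distance in $H$ is attained, so it strictly exceeds the distance in $H\oplus\RR^N$. Both distances are continuous in $Z_0$, and the square of the latter is always $\|Z_0\|^2-\min\Phi$ by Lemma~\ref{l:lift}. A certificate would contradict \eqref{e:dist}.

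(ii): By Proposition~\ref{p:span} we can arrange that $H'$ is a hyperplane. Then $Z_0$ has exactly two nearest points $Z_\pm$. For $0<t\le1$, the only nearest point to $Z_t:=(1-t)Z_0+tZ_+$ is $Z_+$. Take a closed ball $\mathbb B$ about $Z_-$ that excludes $Z_+$. By compactness, the minimizers of $\|\cdot-Z_t\|$ on $C_\Gamma\cap\mathbb B$ tend to $Z_-$ as $t\downarrow0$. For small $t$ they are interior to $\mathbb B$, so they are nonglobal local minimizers.
\end{proof}

\subsection{Two auxiliary problems on matrix hyperbolas}
We shall hide sign vectors among the nearly optimal points of (P). Shu \cite{Shu} follows this general plan, with a different construction, for the unbalanced Procrustes problem.

Call $T\in\{0,1\}^{q\times p}$ \emph{solvable} if $Ts=0$ for some $s\in\{\pm1\}^p$. Deciding solvability is NP-hard, even when $p\ge4$, $q\le p^3$ and $T$ has no zero column. Indeed, one-in-three 3SAT without negated literals is NP-complete \cite[Problem~LO4]{GJ}. Add one variable $s_0$ and write each clause as $s_0+s_a+s_b+s_c=0$. After a global sign change $s_0=1$, and the equation then says that exactly one of $s_a,s_b,s_c$ equals $1$.

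Fix such a $T$, and put $K:=T^TT$. From now on, $O(t)$ denotes a quantity of norm at most $p^ct$, where the constant $c$ does not depend on $T$ or on the parameters $\varepsilon,\rho$ below. We take $\varepsilon=p^{-c_0}$ with $c_0$ a sufficiently large integer constant.

Let $H=\RR^d$, $m=n$ and $\Gamma=I$. We rotate by $\pi/4$, as in \cite{BLW}. The map $(E,B)\mapsto[E+B,E-B]$ multiplies distances by $\sqrt2$ and carries the \emph{matrix hyperbola}
\[
\widetilde C:=\big\{(E,B)\in\RR^{d\times n}\times\RR^{d\times n}\;\big|\;E^TE-B^TB=I,\ B^TE=E^TB\big\}
\]
onto $C_I$. On $\widetilde C$ we have $\|E\|^2-\|B\|^2=n$. By Proposition~\ref{p:repair}, a pair of norm $O(1)$ that satisfies both equations up to $O(t)$, where $t\le\varepsilon$, lies within $O(t)$ of $\widetilde C$.

\begin{definition}
A point $(E_0,B_0)=O(1)$ and a number $\tau$ \emph{encode} $T$ if $\dist^2((E_0,B_0),\widetilde C)$ is at most $\tau$ when $T$ is solvable, and at least $\tau+\varepsilon^8$ otherwise. We also require that $E_0$, $B_0$ and $\tau$ can be computed from $T$ in polynomial time to any inverse polynomial accuracy.
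\end{definition}

The last requirement holds below, because the data are built by arithmetic and square roots, including one square root of a positive definite matrix.

\begin{lemma}\label{l:square}
$T$ can be encoded with $n=d=p$.
\end{lemma}
\begin{proof}
Put $D:=\diag(1,\dots,p)$, $a_i:=\sqrt{1+i^2}$ and $J_{ij}:=|i-j|\sqrt{K_{ij}/(2a_ia_j)}$. Define
\[
g(E,B):=\|B-D\|^2-2\varepsilon\scal EJ .
\]
On $\widetilde C$, the squared distance to $(E_0,B_0):=(2\varepsilon J,2D)$ equals $2g$ plus an explicit constant.

For $s\in\{\pm1\}^p$ put $\alpha_i:=s_ia_i$ and $A_s:=\diag(\alpha_i)$. Let $\Omega_s$ be the symmetric matrix with zero diagonal and off-diagonal entries $(\alpha_i-\alpha_j)/(i-j)$. Let $L_s:=\Omega_s\circ J$ be the entrywise product. Then
\[
\|L_s\|^2=\sum_{i,j}K_{ij}\frac{(\alpha_i-\alpha_j)^2}{2a_ia_j}=\kappa-\|Ts\|^2,
\qquad\kappa:=\sum_{i,j}K_{ij}\frac{a_i^2+a_j^2}{2a_ia_j}.
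\]
We claim that
\begin{equation}\label{e:ming}
\min_{\widetilde C}g=\varepsilon^2\big(\min_s\|Ts\|^2-\kappa\big)+O(\varepsilon^3).
\end{equation}
Since $\|Ts\|^2$ is an integer, the lemma follows, with $\tau$ corresponding to $g=\varepsilon^2(\frac12-\kappa)$.

\textbf{Upper bound.} Given $s$, take the symmetric matrices $B=D+\varepsilon L_s$ and $E=A_s+\varepsilon\,\Omega_s\circ L_s$. For $i\ne j$,
\[
(\alpha_i+\alpha_j)(\Omega_s)_{ij}=i+j,\qquad(i-j)(\Omega_s)_{ij}=\alpha_i-\alpha_j .
\]
So the terms of order $\varepsilon$ in $E^2-B^2-I$ and in $BE-EB$ cancel, and $(E,B)$ lies within $O(\varepsilon^2)$ of $\widetilde C$. We have $g(E,B)=-\varepsilon^2\|L_s\|^2$, and the move to $\widetilde C$ changes $g$ by $O(\varepsilon^3)$.

\textbf{Lower bound.} Let $(E,B)$ minimize $g$ on $\widetilde C$, and put $R:=B-D$ and $\beta:=\|R\|$. Comparison with $(A_s,D)\in\widetilde C$ gives $g(E,B)\le0$. Hence $\beta^2\le2\varepsilon\|J\|(\sqrt p+\|D\|+\beta)$, so $\beta\le1$ and $E=O(1)$.

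The matrices are square, so $(E+B)^T(E-B)=I$ implies $(E-B)(E+B)^T=I$. Taking skew parts gives $BE^T=EB^T$. This equation and $B^TE=E^TB$ read
\begin{equation}\label{e:entries}
iE_{ji}-jE_{ij}=(ER^T-RE^T)_{ij},\qquad iE_{ij}-jE_{ji}=(E^TR-R^TE)_{ij}.
\end{equation}
Thus $E_{ij}=O(\beta)$ for $i\ne j$. The diagonal of $E^TE=I+B^TB$ now gives $E_{ii}^2=a_i^2+O(\beta)$, so $E=A_s+O(\beta)$ for some $s$. Insert this on the right of \eqref{e:entries} and add the two equations:
\[
E_{ij}+E_{ji}=(\Omega_s)_{ij}(R_{ij}+R_{ji})+O(\beta^2)\qquad(i\ne j).
\]
As $J$ is symmetric with zero diagonal, $g(E,B)=\beta^2-2\varepsilon\scal R{L_s}+O(\varepsilon\beta^2)$. Since $g(E,B)\le0$, we get $\beta=O(\varepsilon)$. Completing the square yields $g(E,B)\ge-\varepsilon^2\|L_s\|^2-O(\varepsilon^3)$, which proves \eqref{e:ming}.
\end{proof}

The second construction lies one dimension below the threshold.

\begin{lemma}\label{l:edge}
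$T$ can be encoded with $n=2p+1$ and $d=4p=2n-2$.
\end{lemma}
\begin{proof}
Put $k:=2p$. For $i\le p$ write $i':=i+p$, $\theta_i:=i+1$ and $\theta_{i'}:=-\theta_i$. Let
\[
\Theta:=\diag(\theta_1,\dots,\theta_k),\qquad D:=(\Theta^2-I)^{-1/2},\qquad A:=\Theta D .
\]
Then $A^2-D^2=I$, and $A$, $D$, $D^{-1}$ are $O(1)$. Writing $w=(w^+,w^-)\in\RR^p\times\RR^p$, define the symmetric matrix $Q$ by
\[
w^TQw=\|T(w^++w^-)\|^2+\sum_{i\le p}(K_{ii}-1/k)(w_i-w_{i'})^2 .
\]
Then $Q\succeq0$ because $K_{ii}\ge1$, and $Q_{ii'}=1/k$. Put $F_0:=(I+Q)^{1/2}$. In $\RR^{2k\times(k+1)}$ we define $\bar E$ and $\bar B$, and write a general $E$, as follows:
\[
\bar E:=\begin{bmatrix}A&0\\\varepsilon F_0&0\end{bmatrix},\qquad
\bar B:=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad
E=\begin{bmatrix}A+\Delta&y\\\varepsilon F&z\end{bmatrix}.
\]
Let
\[
g(E,B):=\|E-\bar E\|^2+\varepsilon^{-4}\|B-\bar B\|^2,\qquad\eta:=2/(1+\varepsilon^{-4})\ge\varepsilon^4 .
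\]
Note that $\eta\varepsilon^{-4}=2-\eta$. On $\widetilde C$, the squared distance to $(E_0,B_0):=(\eta\bar E,(2-\eta)\bar B)$ therefore equals $\eta g$ plus an explicit constant. We show that $\min_{\widetilde C}g\le1+\varepsilon^2+O(\varepsilon^4)$ if $T$ is solvable, and that $\min_{\widetilde C}g>1+\varepsilon^2+\varepsilon^3$ otherwise. The lemma follows, with $\tau$ corresponding to $g=1+\varepsilon^2+\varepsilon^3/2$.

For $B=\bar B$, the equations of $\widetilde C$ are
\begin{gather}
A\Delta+\Delta^TA+\Delta^T\Delta+\varepsilon^2F^TF=0,\qquad D\Delta-\Delta^TD=0,\label{e:a}\\
Dy=0,\qquad(A+\Delta)^Ty+\varepsilon F^Tz=0,\qquad\|y\|^2+\|z\|^2=1.\label{e:b}
\end{gather}

\textbf{Step 1.} Suppose that $Ts=0$ with $s\in\{\pm1\}^p$, and put $w:=(s,s)/\sqrt k$. Then $Qw=0$ and $F_0w=w$. Take $y=0$, $z=w$ and $F=F_0-ww^T$, so that \eqref{e:b} holds. The matrix $F^TF=I+Q-ww^T$ vanishes in the positions $(i,i')$ and $(i',i)$. In every other position $(i,j)$ we have $|\theta_i+\theta_j|\ge1$. Hence $\Theta S+S\Theta=-F^TF$ has a symmetric solution $S=O(1)$.

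With $\Delta:=\varepsilon^2D^{-1}S$, the equations \eqref{e:a} hold up to $\Delta^T\Delta=O(\varepsilon^4)$, and $g(E,\bar B)=1+\varepsilon^2+O(\varepsilon^4)$. A move of size $O(\varepsilon^4)$ brings $(E,\bar B)$ into $\widetilde C$. It changes $g$ by $O(\varepsilon^4)+\varepsilon^{-4}O(\varepsilon^8)=O(\varepsilon^4)$.

\textbf{Step 2.} Conversely, let $(E,B)\in\widetilde C$ with $g(E,B)\le1+\varepsilon^2+\varepsilon^3$. Since $E^TE\succeq I$, we have $\|y\|^2+\|z\|^2\ge1$. Therefore
\begin{equation}\label{e:budget}
\varepsilon^{-6}\|B-\bar B\|^2+\varepsilon^{-2}\|\Delta\|^2+\|F-F_0\|^2\le1+\varepsilon .
\end{equation}
So $B-\bar B=O(\varepsilon^3)$, the matrices $E$ and $F$ are $O(1)$, and \eqref{e:a}--\eqref{e:b} hold up to $O(\varepsilon^3)$. By \eqref{e:b} we get $y=O(\varepsilon^3)$, and the unit vector $w:=z/\|z\|$ satisfies $F^Tw=O(\varepsilon^2)$. With $\Pi:=I-ww^T$,
\[
\|F-F_0\|^2=\|(F-F_0)^Tw\|^2+\|\Pi(F-F_0)\|^2=1+w^TQw+\|\Pi(F-F_0)\|^2+O(\varepsilon^2).
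\]
Inserting this in \eqref{e:budget} gives
\[
\|\Delta\|^2=O(\varepsilon^3),\qquad w^TQw=O(\varepsilon),\qquad F=\Pi F_0+O(\varepsilon^{1/2}).
\]
Also $\|F_0w-w\|^2\le w^TQw$, because $(\sqrt{1+t}-1)^2\le t$ for $t\ge0$. Hence
\begin{equation}\label{e:FF}
F^TF=I+Q-ww^T+O(\varepsilon^{1/2}).
\end{equation}
Since $\theta_{i'}=-\theta_i$, we have
\[
(A\Delta+\Delta^TA)_{ii'}=\theta_i(D\Delta-\Delta^TD)_{ii'}=O(\varepsilon^3).
\]
The first equation of \eqref{e:a} now gives $(F^TF)_{ii'}=O(\varepsilon)$. By \eqref{e:FF}, $w_iw_{i'}=1/k+O(\varepsilon^{1/2})$ for all $i\le p$, and so
\[
\|w^+-w^-\|^2=1-2\sum_{i\le p}w_iw_{i'}=O(\varepsilon^{1/2}).
\]
Consequently $w_i^2=1/k+O(\varepsilon^{1/4})$, and $w=(s,s)/\sqrt k+O(\varepsilon^{1/4})$ for some $s\in\{\pm1\}^p$. Finally,
\[
\tfrac4k\|Ts\|^2=w^TQw+O(\varepsilon^{1/4})=O(\varepsilon^{1/4}).
\]
For $c_0$ large, this forces the integer vector $Ts$ to vanish.
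\end{proof}

\subsection{Hardness of finding the projection $P_{C_\Gamma}$}
The other sizes are reached by padding. Let $\rho\ge1/\varepsilon$. We append columns of four types to a point $Z_0=[X_0,Y_0]$:
\begin{enumerate}[label=(\alph*)]
\item a pair $x=\rho h$, $y=\rho^{-1}h$;
\item a pair $x=\rho h$, $y=\rho^{-1}h+\rho h'$;
\item a single column $x=\rho h$;
\item a single column $x=0$.
\end{enumerate}
Each item uses its own new coordinate vectors $h,h'$, and the single columns are placed last. Write $I_{m,n}:=\left[\begin{smallmatrix}I_n\\0\end{smallmatrix}\right]\in\RR^{m\times n}$.

\begin{lemma}\label{l:pad}
Let $Z_0=O(1)$ have distance $\delta_0=O(1)$ from $C_{I_{n_0}}$. Append a number of items that is polynomial in $p$, and let $\delta$ be the distance from the resulting point to $C_{I_{m,n}}$. Then $\delta_0-O(1/\rho)\le\delta\le\delta_0$.
\end{lemma}
\begin{proof}
Appending the same columns to a nearest point of $Z_0$ gives $\delta\le\delta_0$. Now take a nearest point for the padded problem. Each of its columns differs from the data by $O(1)$. For every $h$, a new column $x=\rho h+O(1)$ is orthogonal to all old columns $y_j$, so $\scal h{y_j}=O(1/\rho)$. Likewise $\scal{h'}{x_i}=O(1/\rho)$ for every $h'$ and all old $x_i$.

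Delete the new columns and coordinates. What remains lies within $\delta$ of $Z_0$ and satisfies $X^TY=I+O(1/\rho)$. Proposition~\ref{p:repair} gives $\delta_0\le\delta+O(1/\rho)$.
\end{proof}

\begin{theorem}\label{t:hard}
Let $m=m(n)$ and $d=d(n)$ be polynomially bounded integer functions, computable in time polynomial in $n$, such that
\[
n\le m\quad\text{and}\quad n\le d\le m+n-2\qquad(n\ge2).
\]
Then there is a constant $c$ for which the following problem is NP-hard. Given $n$ and a rational matrix $Z_0\in\RR^{d\times(m+n)}$ with numerators and denominators bounded by $n^c$, compute $\dist(Z_0,C_{I_{m,n}})$ to within $n^{-c}$.
\end{theorem}
\begin{proof}
Given $T$, put $n:=3p$ and $d':=\min\{d,2n-2\}$, so that $3p\le d'\le6p-2$.

\textbf{Case 1:} $d'\le5p$. Start from Lemma~\ref{l:square}, rotated back to $C_I$. Append $2p$ pairs, exactly $d'-3p$ of which have type (b).

\textbf{Case 2:} $d'>5p$. Start in the same way from Lemma~\ref{l:edge}. Append $p-1$ pairs, exactly $d'-5p+1$ of which have type (b).

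In both cases there are now $n$ pairs in dimension $d'$. Append $m-n$ single columns, exactly $d-d'$ of which have type (c). This is possible because $d-d'\le m-n$.

Take $\rho$ to be a large constant power of $p$, and round all entries to multiples of $1/\rho$. Distance functions are $1$-Lipschitz. By Lemma~\ref{l:pad}, the distance for the final instance is therefore
\[
\sqrt2\,\dist((E_0,B_0),\widetilde C)+O(1/\rho),
\]
and this quantity is $O(1)$. For $\rho$ and $c$ large enough, knowing it to within $n^{-c}$ determines $\dist^2((E_0,B_0),\widetilde C)-\tau$ to within $\varepsilon^8/3$. This decides whether $T$ is solvable.
\end{proof}

\begin{remark}
The set $C_{I_n}$ consists of the biorthogonal systems of $n$ pairs in $\RR^d$. The distance to it can be approximated in polynomial time for $d\ge2n-1$, and this is strongly NP-hard for $n\le d\le2n-2$. The case $d=n$ asks for the nearest pair of mutually inverse matrices. Theorem~\ref{t:hard} concerns these growing families. For an individual $\Gamma\ne0$, we claim only the failure described in Theorem~\ref{t:sharp}.
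\end{remark}

\end{document}
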